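# A Sharp Threshold for Saddle Avoidance by the HomM Flow on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous momentum flow HomM reaches the minimizer of a smooth Polyak–Łojasiewicz objective in finite time. We ask whether this guarantee can survive the presence of a saddle point. For homogeneity degree $\alpha\in(-1,0)$, mixing weights $\beta\in(0,1]$ and $\gamma\in(0,1)$, and any momentum gain, we prove that the flow avoids the saddles of every indefinite quadratic from almost every initial position if and only if

$$\max\{\beta,\gamma\}\le \frac{2\sqrt{1+\alpha}}{2\sqrt{1+\alpha}-\alpha}.$$

Above this threshold, we construct a quadratic with a nondegenerate saddle that every solution starting from rest in an open cone reaches in finite time. The example persists under small $C^2$ perturbations and extends to rank-one matrix approximation. The tunings used in the original continuous-time experiments lie above the threshold. Our results concern continuous time, and the dimension of the example depends on the tuning.

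## 1 Introduction

Finite-time optimization flows use state-dependent scaling to reach a stationary point exactly (see, e.g., Cortés (2006), Romero & Benosman (2020)). The paper *HomM: Homogeneous Momentum Optimizer with Finite-Time Convergence*, called the HomM paper below, brings momentum into this design. Each coordinate is scaled by a negative power of the joint norm of its gradient and momentum. The resulting non-convex guarantee assumes the Polyak–Łojasiewicz (PL) inequality, under which every stationary point is a global minimizer.

The natural next class consists of objectives whose other stationary points are strict saddles. Convergence to minimizers from almost every initialization is then often possible. Saddle avoidance is known for gradient descent and related methods Lee et al. (2019), the heavy-ball method O'Neill & Wright (2019), inertial dynamics with Hessian damping Castera (2021), and various non-autonomous iterations Muşat & Boumal (2026). These results rest on stable manifold theorems. They do not apply to HomM, whose vector field is not Lipschitz at a saddle.

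The available results for finite-time flows are also positive. Normalized gradient flow reaches a nondegenerate saddle only from a null set Murray et al. (2019), because it is a time change of gradient flow. The scaled momentum flow of Zhou et al. (2026) uses one factor for all coordinates and is likewise a time change of a classical system. For an element-wise normalized flow, Baranwal et al. (2022) bound the time spent near a saddle, assuming that the trajectory does not converge to it. None of these works decides whether element-wise scaling with momentum can make a saddle attract an open set.

We answer this question for HomM. Our contributions are: **1)** *An avoidance theorem:* Below an explicit threshold on $\beta$ and $\gamma$, and at the threshold itself, the initial positions attracted to a quadratic saddle lie in a Lipschitz hypersurface. **2)** *A matching counterexample:* For every tuning above the threshold with $\gamma<1$, some nondegenerate quadratic saddle attracts an open cone of initial positions in finite time. For these tunings, the PL guarantee cannot be extended to strict saddle objectives, even for almost every initialization. The main tool is an approximation theorem showing that auxiliary coordinates of HomM can generate an arbitrary self-similar forcing signal.

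Section 2 fixes notation, and Section 3 derives the threshold. Section 4 states the main results. Section 5 describes the counterexample. The proofs are completed in the Appendix.

## 2 Preliminaries

**Notation:** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the supremum norm of a function. The vectors $e_1,e_2$ form the standard basis of $\mathbb R^2$. For $r>0$ we write $\lceil y\rfloor^r=|y|^r\operatorname{sgn}y$.

**Definition 1.** *A stationary point of $f$ is a strict saddle if the Hessian there has a negative eigenvalue. It is nondegenerate if the Hessian is nonsingular.*

Solutions of HomM are not assumed to be unique. Our avoidance theorem bounds the set from which *some* solution converges to a saddle. Our counterexample gives an open set from which *every* maximal solution reaches it. A solution that reaches an equilibrium can be continued as a constant, so reaching is a special case of converging.

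We use Schauder's invariance of domain theorem.

**Theorem 1** (see Deimling (1985))**.** *Let $U$ be an open subset of a Banach space $X$. Let $T:U\to X$ be continuous and map bounded sets to relatively compact sets. If $I-T$ is injective, then $(I-T)(U)$ is open in $X$.*

## 3 Continuous-Time HomM and Its Turning Angle

Put $s=-\alpha$, $a=1-\beta$, $b=\beta$, $c=\kappa\gamma$ and $d=\kappa(1-\gamma)$. With $g=\nabla f(\theta)$ and $z_i=[g_i,v_i]^\top$, the HomM flow is

$$
\begin{bmatrix}\dot\theta_i\\ \dot v_i\end{bmatrix}=KJ(z_i),\qquad
K=\begin{bmatrix}-a&b\\-c&-d\end{bmatrix},\qquad
J(z)=\|z\|^{-s}z,\qquad i=1,\dots,n, \tag{1}
$$

where $J(0)=0$. We work throughout in the following range.

**Assumption 1.** *The parameters satisfy $\alpha\in(-1,0)$, $\beta\in(0,1]$, $\gamma\in(0,1)$ and $\kappa>0$.*

The map $J$ is Hölder continuous with exponent $1-s$. Away from the origin it is smooth, with

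$$DJ(z)=\|z\|^{-s}P(u),\qquad P(u)=I-suu^\top,\qquad u=z/\|z\|.$$

Thus the scaling preserves the direction of a state but rotates the difference between two nearby states. The size of this rotation is given by a planar case of Wielandt's inequality.

**Lemma 1.** *Let $\sigma=s/(2\sqrt{1-s})$ and $y\ne0$. The signed angle from $y$ to $P(u)y$ is acute. As $u$ ranges over the unit circle, its tangent takes exactly the values in $[-\sigma,\sigma]$.*

*Proof.* Take $y=e_1$. The tangent is $-su_1u_2/((1-s)u_1^2+u_2^2)$, whose denominator is positive. The claim follows from the arithmetic–geometric mean inequality and its equality case. □

The same constant, written as $|p-2|/(2\sqrt{p-1})$ with $p=2+\alpha$, governs $L^p$-dissipativity of elliptic operators Cialdea & Maz'ya (2005). Here it is compared with the damping in $K$. Define

$$\beta_*(\alpha)=\frac1{1+\sigma}=\frac{2\sqrt{1+\alpha}}{2\sqrt{1+\alpha}-\alpha}.$$

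Then

$$\max\{\beta,\gamma\}\le\beta_*(\alpha)\iff\min\{a/b,\ d/c\}\ge\sigma. \tag{2}$$

Table 1: The threshold at the degrees considered in the HomM paper.

| $\alpha$ | $-0.25$ | $-0.5$ | $-0.75$ |
|---|---|---|---|
| $\beta_*(\alpha)$, rounded | $0.874$ | $0.739$ | $0.571$ |

The continuous-time experiments of that paper use $\alpha=-0.5$ and $\gamma=0.9$, which is above the threshold.

## 4 Saddle Avoidance and Finite-Time Attraction

We first show that condition (2) is sufficient for avoidance.

**Theorem 2.** *Let Assumption 1 hold with $\max\{\beta,\gamma\}\le\beta_*(\alpha)$. Let $f(\theta)=\frac12\theta^\top H\theta$, where $H$ is symmetric and has a negative eigenvalue. For each fixed $v(0)$, the positions $\theta(0)$ from which some solution of (1) converges to an equilibrium lie in a Lipschitz graph over a hyperplane. In particular, they form a null set.*

The proof is in Appendix A.1. The next theorem shows that the condition is also necessary.

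**Theorem 3.** *Let Assumption 1 hold with $\max\{\beta,\gamma\}>\beta_*(\alpha)$. There exist a dimension $n$, a nonsingular symmetric $H\in\mathbb R^{n\times n}$ with exactly one negative eigenvalue, a nonempty open cone $\mathcal U\subset\mathbb R^n\setminus\{0\}$, and constants $C,\varepsilon>0$ with the following property. Let $\theta(0)\in\mathcal U$ and $v(0)=0$. Let $f\in C^1$ satisfy*

$$\|\nabla f(\theta)-H\theta\|\le\varepsilon\|\theta\|\quad\text{whenever }\|\theta\|\le C\|\theta(0)\|. \tag{3}$$

*Then every solution of (1) reaches $(\theta,v)=(0,0)$ at a time $T_s\le C\|\theta(0)\|^{|\alpha|}$.*

The proof is in Appendix A.5. Condition (3) includes the quadratic $\frac12\theta^\top H\theta$. For small initial positions, it also includes every $C^2$ function that is stationary at the origin and has a Hessian there close enough to $H$.

**Corollary 1.** *For every tuning in Theorem 3, there is a symmetric matrix $A$ such that $f(\theta)=\frac14\|\theta\theta^\top-A\|_F^2$ has the following properties. Its only stationary points are two global minimizers and one nondegenerate saddle. HomM started from rest at a nondegenerate Gaussian position reaches the saddle in finite time with positive probability.*

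*Proof.* Take $A=-H$, so that $\nabla f(\theta)=H\theta+\|\theta\|^2\theta$. A nonzero stationary point is an eigenvector of $H$ with eigenvalue $-\|\theta\|^2$. There are exactly two, and both are global minimizers by coercivity and symmetry. Condition (3) holds for all sufficiently small $\theta(0)\in\mathcal U$. □

We make no claim about uniqueness after time $T_s$. Staying at the saddle is one solution, and every stopping test based on a small gradient and small momentum is satisfied on the way there.

## 5 Construction of the Saddle

Suitable periodic forcing can stabilize an unstable system, as in vibrational control Kapitza (1951), Meerkov (1980). A quadratic objective has no external input, so the optimizer must generate the forcing itself. We arrange this with four components.

**Pacemaker.** Choose $\ell_0>0$ so that $A_0=K\operatorname{diag}(\ell_0,1)$ has non-real eigenvalues $\omega(-\rho\pm\mathrm i)$, where $\omega,\rho>0$. The discriminant is $(a\ell_0+d)^2-4\ell_0(ad+bc)$. Hence $\ell_0=d/a$ works if $a>0$, and any large $\ell_0$ works if $a=0$.

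On the scalar objective $\frac12\ell_0\theta^2$, flow (1) is a time change of the spiral $\dot X=A_0X$. Introduce polar coordinates $X=R\,E(\tau)$, and define

$$E(\tau)=e^{\rho\tau}e^{\tau A_0/\omega}e_1,\qquad x=e_1^\top E,\qquad Z=\operatorname{diag}(\ell_0,1)E,\qquad p=\|Z\|^s/\omega.$$

The curve $E$ is an ellipse with $E(0)=e_1$ and $E(\tau+\pi)=-E(\tau)$. The scalar flow becomes

$$dR/d\tau=-\rho R,\qquad dt/d\tau=R^sp(\tau). \tag{4}$$

We use $\tau$ as time and divide all other variables by $R$. By homogeneity, this replaces $d/dt$ in (1) by

$$\mathcal Dy=(y'-\rho y)/p,$$

where the prime denotes $d/d\tau$.

A *signal* is a continuous function with $\phi(\tau+\pi)=-\phi(\tau)$. Signals form a Banach space $\mathcal C$. The operator $\mathcal D$ maps the $C^1$ signals bijectively onto $\mathcal C$, with inverse

$$\mathcal D^{-1}\phi(\tau)=-\int_\tau^\infty e^{\rho(\tau-r)}p(r)\phi(r)\,dr. \tag{5}$$

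**Relays.** When a coordinate has very small amplitude, its momentum adjusts almost instantly. Its position then follows the first-order equation

$$\mathcal Dy=\lceil\eta-\ell y\rfloor^{1-s}, \tag{6}$$

where $\ell>0$ is its curvature and $\eta$ is its input. This reduction is justified in Appendix A.5.

Define $\Gamma_\ell$ by $(1-s)\ell\,\Gamma_\ell^{-s}\min p=2\rho$. A signal $y$ solving (6) is *admissible* if $\|\eta-\ell y\|<\Gamma_\ell$. Its difference $\delta y$ from a nearby solution then satisfies $|\delta y|'\le-\rho|\delta y|$, so it is locally exponentially stable.

A *network* is a finite sequence of signals $y_0=x,y_1,\dots,y_r$. Each $y_i$ with $i\ge1$ is an admissible solution of (6), for some curvature $\ell_i$ and an input $L_i(y_0,\dots,y_{i-1})$ given by a linear form. An *output* is a linear combination of the members of a network.

**Proposition 1.** *Outputs of networks are dense in $\mathcal C$.*

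**Indefinite pair.** Two coordinates carry the negative curvature. This is the only component that uses the failure of (2).

**Proposition 2.** *Suppose $\max\{\beta,\gamma\}>\beta_*(\alpha)$. There are a symmetric $H_2\in\mathbb R^{2\times2}$ with $\det H_2<0$ and signals $\phi_1,\phi_2$ such that*

$$\mathcal D\begin{bmatrix}w_i\\v_i\end{bmatrix}=KJ\big((H_2w)_i+\phi_i,\ v_i\big),\qquad i=1,2, \tag{7}$$

*has a locally exponentially stable $2\pi$-periodic solution with $v_1(0)=v_2(0)=0$.*

**Synchronizers.** A Hessian is symmetric, so every component acts back on the components that drive it. We make this reaction negligible by using many copies of the pacemaker and the relays. The copies of the pacemaker must then be kept in step. The following system pairs a small deviation $\Xi=[\xi,\nu]^\top$ between copies with one extra first-order coordinate $Y$.

**Proposition 3.** *There are $\lambda\in(0,1)$ and signals $\phi_3,\phi_4$ such that*

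$$
\mathcal D\Xi=K\,DJ(Z)\begin{bmatrix}\ell_0(\xi-\sqrt\lambda\,Y)+\phi_3\\ \nu\end{bmatrix},\qquad
\mathcal DY=-\big\lceil\ell_0(Y-\sqrt\lambda\,\xi)+\phi_4\big\rfloor^{1-s} \tag{8}
$$

*has a locally exponentially stable $2\pi$-periodic solution with $\Xi\equiv0$.*

**Combined system.** The pacemaker drives a network whose outputs approximate $\phi_1,\dots,\phi_4$. Those outputs keep all normalized variables bounded while $R$ falls to zero in finite time. Decreasing weights make the symmetric couplings act almost in one direction, a device also used for symmetric Hopfield networks by Šíma & Orponen (2003). Propositions 1–3 are proved in Appendices A.2–A.4.

## 6 Conclusion

Under Assumption 1, the inequality $\max\{\beta,\gamma\}\le\beta_*(\alpha)$ characterizes saddle avoidance by continuous-time HomM on quadratics. It is therefore a necessary condition for extending the PL guarantee to all strict saddle objectives. The condition does not involve $\kappa$, and it forces both mixing weights to zero as $\alpha$ approaches the scale-invariant value $-1$.

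Our argument gives no bound on the dimension of the example or on the size of its attracting cone. It does not treat $\gamma=1$ or the semi-implicit discretization, and it does not show that such saddles occur in neural network training.

## A Appendix

### A.1 Proof of Theorem 2

*Proof.* We use a classical invariant cone argument, with a quadratic form adapted to the tuning. Let $h=\min\{a/b,d/c\}\ge\sigma$, and set

$$m=\frac{b+ha}{c+hd},\qquad M=\begin{bmatrix}a&mc\\-b&md\end{bmatrix},\qquad r=mc-b=h(a-md).$$

For $y\in\mathbb R^2$, let $\Omega(y)=(My)_1y_2-(My)_2y_1$. Expanding gives

$$
\begin{aligned}
y^\top My-h\Omega(y)&=(a-hb)y_1^2+m(d-hc)y_2^2,\\
y^\top My+h\Omega(y)&=(a+hb)y_1^2+2ry_1y_2+m(d+hc)y_2^2.
\end{aligned}
$$

The first form is nonnegative by the choice of $h$. Multiplying the two expressions for $r$ gives $r^2\le hmac$ if $r\ge0$, and $r^2\le hmbd$ if $r<0$. Hence the second form is nonnegative too. The angle between $y$ and $My$ is therefore at most $\pi/2-\arctan h$.

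Integrating $DJ$ along a segment and applying Lemma 1 shows that $J(z)-J(\tilde z)$ makes an angle of at most $\arctan\sigma$ with $z-\tilde z$. This holds even if the segment contains the origin, since the singularity is integrable. Adding the two angles yields

$$\big(M(z-\tilde z)\big)^\top\big(J(z)-J(\tilde z)\big)\ge0. \tag{9}$$

For two solutions with difference $(\delta\theta,\delta v)$, put

$$W=\tfrac12\delta\theta^\top H\delta\theta+\tfrac m2\|\delta v\|^2.$$

By (1) and (9),

$$\dot W=-\sum_i\big(M(z_i-\tilde z_i)\big)^\top\big(J(z_i)-J(\tilde z_i)\big)\le0.$$

Equilibria satisfy $H\theta=0$ and $v=0$. If both solutions converge to equilibria, then $W\to0$, so $W(0)\ge0$. For equal initial momenta, this says that $\delta\theta(0)^\top H\delta\theta(0)\ge0$.

Consequently, the component of $\delta\theta(0)$ along a fixed negative eigenvector is bounded by a constant times its orthogonal component. This is the Lipschitz graph property. □

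**Remark 1.** *The proof also applies at $\alpha=0$, where $\sigma=0$ and no restriction on $\beta,\gamma$ remains. A scalar factor shared by all coordinates only reparametrizes those orbits. The threshold is thus a consequence of scaling element by element.*

### A.2 Proof of Proposition 1

*Proof.* Put $q=1/(1-s)$ and $\mathcal Ny=\lceil\mathcal Dy\rfloor^q$. By (5), $\mathcal N^{-1}$ is continuous on $\mathcal C$. Equation (6) reads $\mathcal Ny+\ell y=\eta$.

Written as an equation for $y'$, (6) is one-sided Lipschitz and has at most linear growth. Its time-$\pi$ map $\Pi$ is therefore well defined, continuous and nondecreasing. The equation $\Pi(y)+y=0$ has exactly one root. Hence, for each $\eta\in\mathcal C$, exactly one signal $y=\mathcal R_\ell\eta$ solves (6).

By (5), $\|y\|+\|y'\|\le C(\|\eta\|+\ell\|y\|)^{1-s}$. Thus $\mathcal R_\ell$ maps bounded sets to relatively compact sets. Compactness and uniqueness imply that it is continuous.

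Let $\mathcal S$ be the closure of the set of outputs. Networks can be concatenated, so $\mathcal S$ is a closed linear subspace containing $x$. Appending a relay and using continuity of $\mathcal R_\ell$ gives

$$\eta\in\mathcal S,\quad\|\eta-\ell\mathcal R_\ell\eta\|<\Gamma_\ell\quad\Longrightarrow\quad\mathcal R_\ell\eta\in\mathcal S. \tag{10}$$

Note that $\Gamma_\ell\to\infty$ as $\ell\to\infty$.

**Step 1: If $y\in\mathcal S$ is $C^1$, then $\mathcal Ny\in\mathcal S$.** The function $G_\ell=\ell y-\ell\mathcal R_\ell(\ell y)$ is the unique signal solving

$$G'=\rho G+\ell p\,\big(\lceil\mathcal Ny\rfloor^{1-s}-\lceil G\rfloor^{1-s}\big).$$

Fix $\epsilon>0$ and a $C^1$ signal $\psi$ within $\epsilon$ of $\mathcal Ny$. On the boundary of the tube $|G-\psi|\le2\epsilon$, the last bracket points inward and is bounded away from zero. The tube is therefore forward invariant for large $\ell$.

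The map $G(0)\mapsto-G(\pi)$ sends the initial section of the tube into itself, so it has a fixed point there. Hence $\|G_\ell-\mathcal Ny\|\le3\epsilon$. For large $\ell$ we also have $\|G_\ell\|<\Gamma_\ell$, and (10) gives $G_\ell\in\mathcal S$. Let $\epsilon\to0$.

**Step 2: If $\phi\in\mathcal S$, then $\mathcal N^{-1}\phi\in\mathcal S$.** The map $Q=I-\ell\mathcal R_\ell$ is a homeomorphism of $\mathcal C$, with inverse $I+\ell\mathcal N^{-1}$. Define

$$U=\{\eta\in\mathcal S:\|Q\eta\|<\Gamma_\ell\},\qquad \mathcal B=\{\phi\in\mathcal S:\|\phi\|<\Gamma_\ell\}.$$

By (10), $\mathcal R_\ell$ maps $U$ into $\mathcal S$, and

$$Q(U)=\{\phi\in\mathcal B:Q^{-1}\phi\in\mathcal S\}.$$

This set contains zero and is closed in $\mathcal B$. It is open by Theorem 1, applied in the Banach space $\mathcal S$. Since $\mathcal B$ is connected, $Q(U)=\mathcal B$. Choosing $\ell$ with $\|\phi\|<\Gamma_\ell$ gives $\mathcal N^{-1}\phi=(Q^{-1}\phi-\phi)/\ell\in\mathcal S$.

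**Step 3: Signs can be integrated.** Let $\phi,\psi\in\mathcal S$. By Steps 1 and 2, $\mathcal S$ contains

$$\mathcal N(\mathcal N^{-1}\phi+\epsilon\mathcal N^{-1}\psi)=\big\lceil\lceil\phi\rfloor^{1-s}+\epsilon\lceil\psi\rfloor^{1-s}\big\rfloor^q.$$

Since $q>1$, this expression is differentiable at $\epsilon=0$ in the supremum norm. It follows that $|\phi|^s\lceil\psi\rfloor^{1-s}\in\mathcal S$. Iterating in the second argument gives

$$|\phi|^{1-s_j}\lceil\psi\rfloor^{s_j}\in\mathcal S,\qquad s_j=(1-s)^j.$$

Take $\phi=\mathcal Nx$, apply $\mathcal N^{-1}$, and let $j\to\infty$. Dominated convergence in (5) gives uniform convergence, and hence

$$\mathcal D^{-1}\big(|\mathcal Dx|\operatorname{sgn}\psi\big)\in\mathcal S\qquad\text{for all }\psi\in\mathcal S. \tag{11}$$

Here (5) is applied to a bounded measurable function.

**Step 4: Piecewise linear functions.** The damped sinusoid $\zeta=e^{-\rho\tau}x(\tau)$ increases on some interval $[\tau_0,\tau_0+\pi]$ from a minimum $\zeta_-<0$ to a maximum $\zeta_+>0$. Represent a signal $y$ by $\hat y(\zeta)=e^{-\rho\tau}y(\tau)$. This identifies $\mathcal C$, with an equivalent norm, with the continuous functions on $[\zeta_-,\zeta_+]$ satisfying

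$$\hat y(\zeta_+)=-e^{-\rho\pi}\hat y(\zeta_-). \tag{12}$$

Every continuous function satisfies (12) after adding a unique constant. Since $d\hat y/d\zeta=\mathcal Dy/\mathcal Dx$, property (11) says that $\mathcal S$ contains the primitive of $\operatorname{sgn}\hat\psi$ that satisfies (12).

For an interior point $r$, let $\psi_r(\zeta)=|\zeta-r|+C_r$, with $C_r$ chosen to satisfy (12). Taking $\hat\psi=\zeta$ shows that $\psi_0\in\mathcal S$. For $r\ne0$, take

$$\hat\psi(\zeta)=\psi_0(\zeta)-\zeta\,\psi_0(r)/r.$$

This element of $\mathcal S$ is convex, is not affine, and vanishes at $r$. Its end values therefore cannot both vanish. By (12) they have opposite signs, so convexity makes $r$ its only zero. Thus $\operatorname{sgn}\hat\psi=\pm\operatorname{sgn}(\zeta-r)$, and $\psi_r\in\mathcal S$.

The functions $\zeta$ and $\psi_r$ span all continuous piecewise linear functions satisfying (12). These are dense, so $\mathcal S=\mathcal C$. □

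### A.3 Proof of Proposition 2

*Proof.* For $\ell>0$ and a unit vector $u$, let $B(u)=\operatorname{diag}(\ell,1)KP(u)$. Its determinant is positive.

**Step 1: An amplifying direction.** We claim that some $\ell>0$, unit vector $u_+$ and $\Theta>0$ satisfy

$$\Lambda:=e_1^\top e^{\Theta B(u_+)}e_1>1.$$

If $a/b<\sigma$, Lemma 1 gives $u_+$ with $(KP)_{11}=-aP_{11}+bP_{21}>0$. Take $\ell=1$ and $\Theta$ small.

Otherwise $a/b\ge\sigma>d/c$. Lemma 1 now gives $u_+$ with $(KP)_{22}=-cP_{12}-dP_{22}>0$, and it also gives $(KP)_{11}\le0$. The trace of $B(u_+)$ is $\ell(KP)_{11}+(KP)_{22}$. If $(KP)_{11}<0$, choose $\ell$ so that this trace is small and positive. If $(KP)_{11}=0$, choose $\ell$ large. In both cases the eigenvalues are non-real with positive real part. After one revolution, $e^{\Theta B(u_+)}=\Lambda I$ with $\Lambda>1$.

In every case $P_{12}\ne0$, so the second entry of $u_+$ is nonzero. Moreover, the average of $\operatorname{tr}B(u)$ over the circle is $-(1-s/2)(a\ell+d)<0$. There is therefore a direction $u_-$, also with nonzero second entry, for which $B(u_-)$ is Hurwitz.

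**Step 2: Five operations with product zero.** Set

$$k=\sqrt{\frac{\Lambda}{\Lambda-1}}>1,\qquad H_2=\ell\begin{bmatrix}1&k\\k&1\end{bmatrix}.$$

Describe perturbations by $\delta z_i=[\delta g_i,\delta v_i]^\top$, where $\delta g=H_2\delta w$. An operation on coordinate $i$ multiplies $\delta z_i$ by a matrix while keeping the other position and momentum fixed. The other gradient then changes by $k$ times the change in $\delta g_i$.

Call the operation a *reset* if the matrix is zero, and an *amplification* if it is $e^{\Theta B(u_+)}$. For any initial perturbation there are numbers $r,r'$ for which the following table holds.

| After the operation | $\delta z_1^\top$ | $\delta z_2^\top$ |
|---|---|---|
| reset 1, then reset 2 | $(r,0)$ | $(0,0)$ |
| amplify 1 | $(\Lambda r,r')$ | $(k(\Lambda-1)r,0)$ |
| reset 2 | $(0,r')$ | $(0,0)$ |
| reset 1 | $(0,0)$ | $(0,0)$ |

The third row uses $k^2(\Lambda-1)=\Lambda$. Now replace each reset matrix by $e^{\Theta'B(u_-)}$. For large $\Theta'$, the product of the five operations has norm below $\frac12e^{-\rho\pi}$.

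**Step 3: Reference paths.** Undo the normalization by putting $R=e^{-\rho\tau}$ in (4). The interval $0\le\tau\le\pi$ corresponds to an interval $0\le t\le T$.

Call a continuous, nowhere vanishing $z(t)=[g,v]^\top$ a *path* if $\dot v=e_2^\top KJ(z)$. Its *clock* is $\varsigma=\int\|z\|^{-s}dt$. Every $C^1$ function $v(\varsigma)$ without a double zero defines a path through

$$g=-\frac1c\Big(\frac{\mathrm dv}{\mathrm d\varsigma}+d\cdot v\Big),\qquad t=\int\|z\|^s\,\mathrm d\varsigma.$$

We need two kinds of paths.

*Constant direction.* If $u_2\ne0$, then $z=\epsilon e^{-(d+cu_1/u_2)\varsigma}u$ is a path. Its clock length can be prescribed, and its duration tends to zero with $\epsilon$.

*Connections.* Any two nonzero states can be joined by a path of any prescribed positive duration and arbitrarily small clock length. To see this, first add very short end pieces if necessary, so that both end momenta are nonzero.

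Take the cubic Hermite interpolant of $v$ and $\mathrm dv/\mathrm d\varsigma$ on a clock interval of length $h$. After rescaling this interval to $[0,1]$, the interpolant is within $O(h)$ in $C^1$ of $v^0+(v^1-v^0)(3r^2-2r^3)$, where $v^0,v^1$ are the end momenta. For small $h$ it has no double zero, and the path has duration $O(h^{1-s})$.

Finally, add a multiple of a bump function supported where $v\ne0$ and having the sign of $v$. This creates no zeros. The duration depends continuously on the multiple and tends to infinity, so it attains the prescribed value.

**Step 4: The forcing.** Place the five operations, in order, on disjoint short intervals inside $(0,T)$. On each interval, the active coordinate follows a path with the required direction and clock length. Fill the remaining time of each coordinate with connections, using the end states

$$z_i(0)=e_1,\qquad z_i(T)=-e^{-\rho\pi}e_1.$$

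The variational equation along these paths is

$$[\delta\dot w_i,\delta\dot v_i]^\top=\|z_i\|^{-s}KP(z_i/\|z_i\|)\,\delta z_i.$$

The contribution of the connections to its coefficients has $L^1$ norm at most a constant times their total clock length. By Gronwall's inequality, the transition matrix tends to the product in Step 2 as this length tends to zero. We can thus make its norm smaller than $e^{-\rho\pi}$.

Multiply the paths by $e^{\rho\tau}$ and extend them as signals. Define

$$w_i=\mathcal D^{-1}\big(e_1^\top KJ(z_i)\big),\qquad \phi_i=g_i-(H_2w)_i.$$

This gives a periodic solution of (7) with $v_i(0)=0$ and with $z_i$ never zero. Normalization multiplies the transition matrix by $e^{\rho\pi}$, leaving its norm below one. Linearized stability completes the proof. □

### A.4 Proof of Proposition 3

*Proof.* We make $Y$ sample $\xi$ twice in each interval of length $\pi$ and hold its value in between. The resulting cancellation is in the spirit of posicast control Smith (1957).

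**Step 1: Linearization.** Let $G$ be a piecewise linear signal with only simple zeros. Set

$$y=-\mathcal D^{-1}\lceil G\rfloor^{1-s},\qquad\phi_3=\ell_0\sqrt\lambda\,y,\qquad\phi_4=G-\ell_0y.$$

Then $(\Xi,Y)=(0,y)$ solves (8). The difference quotients of $\lceil\cdot\rfloor^{1-s}$ at $G$ are bounded by $2|G|^{-s}$, which is locally integrable. Gronwall's inequality and dominated convergence show that the period map is differentiable at this solution, and that its derivative is given by the variational equation.

After removing the factor $e^{\rho\tau}$, that equation is

$$\Xi'=A(\tau)\big(\Xi-\sqrt\lambda\,\delta Y\,e_1\big),\qquad \delta Y'=-\chi(\tau)\big(\delta Y-\sqrt\lambda\,\xi\big), \tag{13}$$

where

$$A=pK\,DJ(Z)\operatorname{diag}(\ell_0,1),\qquad\chi=(1-s)\ell_0p|G|^{-s}.$$

Both coefficients have period $\pi$. It suffices to make the spectral radius of the period map of (13) smaller than $e^{-\rho\pi}$.

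**Step 2: Ideal sampling.** Let $T(\tau,\tau')$ be the transition matrix of $\Xi'=A\Xi$. If $\delta Y$ is set to $\sqrt\lambda\,\xi(\tau')$ and then held fixed, $\Xi$ evolves by

$$\mathcal H(\tau,\tau')=T+\lambda(I-T)e_1e_1^\top,\qquad\det\mathcal H=(1-\lambda)\det T+\lambda T_{22}.$$

The equation $\Xi'=A\Xi$ is the variational equation of the pacemaker. It is therefore solved by the pacemaker's velocity

$$S(\tau)=e^{-(1-s)\rho\tau}\|Z(\tau)\|^{-s}A_0E(\tau).$$

Choose $\tau_0$ with $S_1(\tau_0)=0$. The component $S_2$ is nonzero at $\tau_0$ and changes sign exactly once in $(\tau_0,\tau_0+\pi)$, say at $\tau_*$.

For $\tau_1\in[\tau_*,\tau_0+\pi]$, the matrix $T=T(\tau_1,\tau_0)$ has $\det T>0$ and $T_{22}=S_2(\tau_1)/S_2(\tau_0)\le0$. Choose

$$\lambda=\frac{\det T}{\det T-T_{22}}\in(0,1].$$

Then $\Pi=\mathcal H(\tau_0+\pi,\tau_1)\mathcal H(\tau_1,\tau_0)$ is singular and depends continuously on $\tau_1$.

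At $\tau_1=\tau_*$, we have $\lambda=1$ and $\Pi e_1=e_1$, so $\operatorname{tr}\Pi=1$. At $\tau_1=\tau_0+\pi$, we have $\Pi e_2=-e^{-(1-s)\rho\pi}e_2$, so $\operatorname{tr}\Pi<0$. The trace therefore vanishes at an interior point. There $\lambda<1$ and $\Pi$ is nilpotent. The ideal period map on $(\Xi,\delta Y)$ is also nilpotent, because the first sample erases the initial $\delta Y$.

**Step 3: Realizing the samples.** For small $h>0$, choose $G$ so that $\chi$ has integral at least $1/h$ on each of $[\tau_0,\tau_0+h]$ and $[\tau_1,\tau_1+h]$, and at most $h$ on the rest of $[\tau_0,\tau_0+\pi]$. For this, make $|G|$ large outside the two intervals and small on their middle thirds, with one simple zero in the first interval.

Since $\chi\ge0$, solutions of (13) are bounded over one period by a constant, independent of $h$, times their initial size. On each short interval, $\Xi$ changes by $O(h)$ and $\delta Y$ ends at $\sqrt\lambda\,\xi+o(1)$. Elsewhere $\delta Y$ changes by $O(h)$.

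The period map thus converges to the nilpotent ideal map as $h\to0$, and its spectral radius tends to zero. □

### A.5 Proof of Theorem 3

We first record a form of the classical stability under persistent perturbations (see Khalil (2002)). We include a proof because our vector fields need not be Lipschitz.

**Lemma 2.** *Let $F(\tau,y,\phi)$ and $\phi(\tau)$ be continuous and $2\pi$-periodic in $\tau$. Suppose $y'=F(\tau,y,\phi(\tau))$ has a locally exponentially stable $2\pi$-periodic solution $y^*$. For every accuracy $\delta>0$ there is a tolerance $\eta>0$ with the following property. Suppose that, on an interval starting at zero,*

$$y'=F(\tau,y,\tilde\phi)+e,\qquad\|y(0)-y^*(0)\|\le\eta,\qquad\|\tilde\phi-\phi\|\le\eta,$$

*and that $\int\|e(\tau)\|\,d\tau\le\eta$ over every subinterval of length at most $2\pi$. Then $\|y(\tau)-y^*(\tau)\|<\delta$ throughout the interval.*

*Proof.* Choose $\delta'>0$ and an integer $j$ such that all unperturbed solutions starting within $\delta'$ of $y^*$ stay within $\delta/2$ and are within $\delta'/2$ at time $2\pi j$.

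For small $\eta$, perturbed solutions starting within $\delta'$ stay at distance less than $\delta$ on $[0,2\pi j]$ and end within $\delta'$. Otherwise, take violating solutions with $\eta\to0$, stopped when their distance first equals $\delta$. By the Arzelà–Ascoli theorem, a subsequence converges to an unperturbed solution that contradicts the choice of $\delta'$ and $j$. Take $\eta\le\delta'$ and repeat on successive intervals. □

*Proof of Theorem 3.*

**Step 1: Fixing the network.** Take the periodic solutions from Propositions 2 and 3 as references. Let $\eta_*$ be a tolerance that gives accuracy one for both systems. By Proposition 1 and concatenation, one network $(y_0,\dots,y_r)$ and linear forms $\Phi_1,\dots,\Phi_4$ approximate the vector of inputs $(\phi_1,\dots,\phi_4)$ within $\eta_*/2$.

Choose relay accuracies $\delta_r,\dots,\delta_1\le1$ in this reverse order, each with its tolerance from Lemma 2. Make them small enough that errors of these sizes change $\Phi$ by at most $\eta_*/2$, and change each $L_i$ by at most the tolerance of relay $i$. None of these choices depends on the integer $N$ introduced next.

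**Step 2: The quadratic.** Let $k_0=(a+bc/d)(1+c^2/d^2)^{-s/2}$, so that

$$e_1^\top KJ(G,-cG/d)=-k_0\lceil G\rfloor^{1-s}. \tag{14}$$

For a large integer $N$, put $\mu_i=N^{-i/(r+1)}$ for $1\le i\le r$, and $\mu_*=N^{-4}$. Define $\epsilon_i$ by $\mu_i=k_0\epsilon_i^{2-s}$, also for $i=*$. The coordinates of $\theta$ are:

- $N$ pacemaker coordinates, written as $\bar x\mathbf 1+\sqrt{\mu_*}\sum_{j<N}\xi^j\mathbf n_j$, where the $\mathbf n_j$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$;
- $N$ coordinates $k_0\epsilon_i^{1-s}Y_i^j$ for each relay $i$;
- $N-1$ coordinates $k_0\epsilon_*^{1-s}Y_*^j$;
- two coordinates $w_1,w_2$.

Let $\bar Y_i$ be the mean of the $Y_i^j$, and let $\bar Y=(\bar x,\bar Y_1,\dots,\bar Y_r)$. Define $H$ by

$$
\begin{aligned}
\tfrac12\theta^\top H\theta={}&\frac{N\ell_0}2\bar x^2+\sum_{i=1}^r\mu_i\sum_{j=1}^N\Big(\frac{\ell_i}2(Y_i^j)^2-Y_i^jL_i(\bar Y)\Big)\\
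&+\tfrac12w^\top H_2w+w_1\Phi_1(\bar Y)+w_2\Phi_2(\bar Y)\\
&+\mu_*\sum_{j=1}^{N-1}\Big(\frac{\ell_0}2\big((\xi^j)^2-2\sqrt\lambda\,\xi^jY_*^j+(Y_*^j)^2\big)+\xi^j\Phi_3(\bar Y)+Y_*^j\Phi_4(\bar Y)\Big).
\end{aligned}
$$

Write the gradient and momentum of the pacemaker block as

$$\bar g\mathbf 1+\sqrt{\mu_*}\sum_jg^j\mathbf n_j,\qquad \bar v\mathbf 1+\sqrt{\mu_*}\sum_j\nu^j\mathbf n_j.$$

Write those of the coordinate carrying $Y_i^j$ as $\epsilon_iG_i^j$ and $\epsilon_iV_i^j$. Differentiating the quadratic gives

$$
\begin{aligned}
\bar g&=\ell_0\bar x+o(1),\\
G_i^j&=\ell_iY_i^j-L_i(\bar Y)+o(1),\\
g_{w_i}&=(H_2w)_i+\Phi_i(\bar Y),\\
g^j&=\ell_0(\xi^j-\sqrt\lambda\,Y_*^j)+\Phi_3(\bar Y),\\
G_*^j&=\ell_0(Y_*^j-\sqrt\lambda\,\xi^j)+\Phi_4(\bar Y).
\end{aligned} \tag{15}
$$

Each error is a linear form in the scaled positions $(\bar x,Y,\xi,w)$. For relay $i$, the sum of its absolute coefficients is

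$$O\Big(\mu_i^{-1}\Big(\sum_{i<i'\le r}\mu_{i'}+N^{-1}+\mu_*\Big)\Big)=O\big(N^{-1/(r+1)}\big).$$

The same bound holds for $\bar g$, with $\mu_0=1$.

**Step 3: The signature.** Multiply all $L_i$ and $\Phi_i$ by a common factor in $[0,1]$. Without its errors, (15) is block triangular. Its inverse is bounded in the maximum norm, uniformly in $N$ and in this factor. For large $N$, the Hessian is therefore nonsingular along the entire homotopy.

At factor zero, all blocks other than $H_2$ are positive definite, since $\lambda<1$. Hence $H$ is nonsingular and has exactly one negative eigenvalue.

**Step 4: Reduction of the dynamics.** Choose $\varepsilon=\varepsilon(N)$ in (3) so small that replacing $H\theta$ by $\nabla f$ changes each line of (15) by at most $N^{-1}$ times the largest scaled position in absolute value.

Write $[\bar x,\bar v]^\top=R\,E(\tau)$ and divide all scaled variables by $R$, keeping their names. In particular, $\bar x=x(\tau)$ exactly. Call the $V_i^j$ fast variables and the other state variables slow.

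Let $\mathcal U$ consist of the positions with positive pacemaker mean for which, at zero momentum, each relay, each synchronizer and the pair are strictly within tolerance of their reference states at $\tau=0$. This is an open cone. It is nonempty because $E(0)=e_1$ and all slow reference momenta vanish at $\tau=0$.

Consider any solution starting from rest in $\mathcal U$. For a fast variable $V$, let $G^0$ be the corresponding expression in (15) with its errors omitted. If all slow variables are within two of their references, then $|G^0|\le C_1$ for a constant independent of $N$. Follow the solution for as long as

$$\text{all slow variables are within two of their references, and all }|V|\le 2cC_1/d+1. \tag{16}$$

Every $o(1)$ below is uniform under (16), including over the copy index $j$.

The squared deviations of the pacemaker states $z$ from their mean sum to $O(N\mu_*)$. Their mean is $Z(\tau)+o(1)$, where $J$ is smooth. Expand $J$ to first order about that mean. The remainders have total norm $O(N\mu_*)$. Averaging the equations gives

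$$dR/d\tau=(-\rho+o(1))R,\qquad dt/d\tau=R^s(p+o(1)). \tag{17}$$

In particular, $R$ decreases. Under (16), $\|\theta\|$ is at most a constant depending on $N$ times $R$. The solution therefore stays in the ball in (3) if $C$ is large enough.

Projecting the pacemaker equations on $\mathbf n_j$ and dividing by $\sqrt{\mu_*}$ leaves a remainder $O(N\sqrt{\mu_*})=O(1/N)$. Thus $[\xi^j,\nu^j]^\top$ obeys the first equation of (8), with input $\Phi_3(\bar Y)$ and error $o(1)$. Likewise, the pair obeys (7), with inputs $\Phi_1(\bar Y),\Phi_2(\bar Y)$ and error $o(1)$.

For any of the remaining coordinates, dropping indices, we have

$$
\begin{aligned}
Y'&=(\rho+o(1))Y+(p+o(1))\,k_0^{-1}e_1^\top KJ(G,V),\\
V'&=(\rho+o(1))V+\epsilon^{-s}(p+o(1))\,e_2^\top KJ(G,V),
\end{aligned}
$$

where $G=G^0+o(1)$ and $\epsilon\to0$ as $N\to\infty$. All slow variables have uniformly bounded derivatives, and so does $G^0$.

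Put $U=cG^0+dV$. Whenever $|U|>2c\sup|G-G^0|$, the second equation gives

$$|U|'\le C_2-C_2^{-1}\epsilon^{-s}|U|,$$

with $C_2$ independent of $N$. Since $V(0)=0$, it follows that

$$|U(\tau)|\le cC_1\exp\big(-\tau/(C_2\epsilon^s)\big)+o(1). \tag{18}$$

By (14) and Hölder continuity of $J$, we conclude that

$$\mathcal DY=-\lceil G^0\rfloor^{1-s}+e,$$

where $\int|e|=o(1)$ over every interval of length at most $2\pi$. These are perturbed versions of (6) and of the second equation of (8).

**Step 5: Finite-time convergence.** Fix $N$ so large that all the errors above are within the tolerances of Step 1.

Apply Lemma 2 to every copy of relay 1, then to every copy of relay 2, and so on. Each $Y_i^j$ stays within $\delta_i$ of $y_i$, and so does the mean $\bar Y_i$. The inputs $\Phi(\bar Y)$ therefore stay within $\eta_*$ of $(\phi_1,\dots,\phi_4)$. Lemma 2 then keeps the pair and every synchronizer within one of their references.

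In addition, (18) gives $|V|\le2cC_1/d+\frac12$ for large $N$. No inequality in (16) can become an equality, so (16) holds for all $\tau\ge0$.

For large $N$, (17) now yields $R(\tau)\le R(0)e^{-\rho\tau/2}$. The total elapsed time is therefore

$$T_s\le2\|p\|\int_0^\infty R(\tau)^s\,d\tau\le\frac{4\|p\|}{s\rho}\,R(0)^s.$$

Every original position and momentum is $O(R)$, and $R(0)\le\|\theta(0)\|$. Hence the solution reaches $(\theta,v)=(0,0)$ at a time $T_s\le C\|\theta(0)\|^{|\alpha|}$. □
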